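# Sparse Columns, Wide Constraints: Better Bounds for Online Packing and Team Formation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study packing integer programs whose constraints arrive online and whose variables may only decrease. Assuming that no entry exceeds the capacity of its row, Fraigniaud, Halldórsson, Patt-Shamir, Rawitz and Rosén gave a randomized $2C_{\max}\sqrt{\rho_{\max}}$-competitive algorithm. Here $C_{\max}$ is the largest column sum and $\rho_{\max}$ is the largest ratio of load to capacity. Let $B\ge1$ be the largest integer such that every entry is at most a $1/B$ fraction of its row's capacity. Given upper bounds $k$ on the number of non-zero entries per column and $\rho$ on $\rho_{\max}$, we obtain the ratio $O(k^{1/B}\sqrt\rho)$. We prove a matching lower bound for all integers $k,\rho\ge2$ and $B\ge1$, using binary matrices with uniform capacity $B$. With no advance information we obtain $O(C_{\max}^{(B+1)/(2B)}\sqrt{\rho_{\max}})$. When $B$ is at least logarithmic in the column sparsity, we obtain $O(\sqrt{\rho_{\max}\log(2\rho_{\max})})$ with no advance information, and show that the logarithm is then necessary. For the dual problem, online team formation, we give a deterministic $\sqrt{8\rho_{\max}}$-competitive algorithm that may discard sets and does not know $\rho_{\max}$.

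**Keywords** Competitive analysis · Randomized rounding · Packing integer programs · Column sparsity · Online set packing · Team formation

## 1 Introduction

We consider the two online problems studied by Fraigniaud et al. [8]. Our main subject is Online Packing Integer Programs (OPIP), whose offline form is

$$
\max\ \sum_{j=1}^n b_jx_j\quad\text{s.t.}\quad \sum_{j=1}^n a_{ij}x_j\le c_i\ \ \forall i,\qquad x_j\in\{0,\dots,p_j\}\ \ \forall j. \tag{PIP}
$$

The entries $a_{ij}$ are non-negative integers and the capacities $c_i$ are positive integers. An algorithm knows the benefits $b_j$ and the caps $p_j$, and starts from $x=p$. The $m$ rows are then revealed in turn. After each row the algorithm must restore feasibility by lowering variables, and it can never raise them again.

The second problem is Online Team Formation (OTF), based on the dual program

$$
\min\ \sum_{i=1}^m c_iy_i+\sum_{j=1}^n p_jz_j\quad\text{s.t.}\quad \sum_{i=1}^m a_{ij}y_i+z_j\ge b_j\ \ \forall j,\qquad y_i,z_j\in\mathbb N. \tag{TF}
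$$

Now row $i$ is a set of cost $c_i$. Element $j$ has an integer requirement $b_j$, and each missing unit incurs a penalty $p_j$. Copies of a set can be bought only when that set arrives.

Performance is measured by the competitive ratio against an oblivious adversary. This is the worst-case value of $\mathrm{OPT}/\mathbb E[\mathrm{ALG}]$ for packing, and of its inverse for covering.

**Motivation.** In the networking application of [6,8], an item is a data frame and a row is a time step on a congested link. A frame counts only if all its packets get through. The known guarantee grows linearly with the total size of a frame, even if the link can carry many packets at once. We show that the relevant quantities are the *number* of packets in a frame and the number of packets that fit on the link. In OTF, where sets model job candidates, the issue is that the known algorithm must be told beforehand how good the best candidate will be.

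**Contribution and Results.** Let $C_{\max}$ be the largest column sum, and let $k_{\max}\le C_{\max}$ be the largest number of non-zero entries in a column. Let $\rho_{\max}=\max_i\sum_jp_ja_{ij}/c_i$. The *width* is $B=\lfloor\min_{a_{ij}>0}c_i/a_{ij}\rfloor$. As in [8], all packing results assume $a_{ij}\le c_i$, that is, $B\ge1$. The best previous bound for OPIP that we know of is $2C_{\max}\sqrt{\rho_{\max}}$ [8, Theorem 1 and Corollary 2], which needs no advance information. We prove the following.

1. Given bounds $k\ge k_{\max}$ and $\rho\ge\rho_{\max}$, there is an $18k^{1/B}\sqrt\rho$-competitive randomized algorithm (Theorem 1). For $B\ge\log_2k$ this ratio is $O(\sqrt\rho)$.
2. For all integers $k,\rho\ge2$ and $B\ge1$, every randomized algorithm has ratio $\Omega(k^{1/B}\sqrt\rho)$, even on binary matrices with uniform capacity $B$ (Theorem 4). So the first result is optimal up to an absolute constant. This also supplies the lower bound for non-unit uniform capacities that was noted as missing in [8].
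3. With no advance information, the ratio $13\,C_{\max}^{(B+1)/(2B)}\sqrt{\rho_{\max}}$ is achievable (Theorem 2 and Corollary 3). This lowers the exponent of $C_{\max}$ for every $B\ge2$, in exactly the model of [8]. For $B=1$ it recovers their bound with a larger constant. A second algorithm with no advance information achieves $k_{\max}^{1/B}\sqrt{\rho_{\max}}$ up to logarithmic factors, whatever the size of the entries.
4. On instances with $B\ge\log_2k_{\max}$, the second algorithm is $O(\sqrt{\rho_{\max}\log(2\rho_{\max})})$-competitive. Without information about $\rho_{\max}$, this order of growth cannot be improved (Theorem 5).
5. If sets may be discarded, OTF has a deterministic $\sqrt{8\rho_{\max}}$-competitive algorithm that does not know $\rho_{\max}$ (Theorem 6). This answers the open question in [8, Sect. 5].

The algorithm of [8] fixes a random priority order at the start. Our packing algorithms instead compute deterministic fractional shares from online dual prices, and round these shares online.

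**Related Work.** Emek et al. [6] introduced the binary case of OPIP and proved the upper bound $O(k_{\max}\sqrt{\rho_{\max}})$. For unit capacities they gave a lower bound that matches it up to polylogarithmic factors. Theorem 4 with $B=1$ removes these factors. Like their construction, ours hides a good solution and then overloads the remaining items. Redundancy in frames was treated in [10], and interval constraints in [9]. In the more common online packing model it is the variables that arrive; see [4] for the primal-dual method in that setting.

Offline, Bansal et al. [2] obtained an $O(k_{\max}^{1/B})$-approximation by sampling items and resolving overflows in order of size. Our rule SIZE is an online use of their idea. Bounds in terms of normalized column sums appear in [5]. We estimate tails by elementary symmetric polynomials, following Schmidt et al. [12]. The prices in Sect. 3.2 are a local-ratio step [3]. The final step of Theorem 2, which multiplies two lower bounds on the benefit, comes from [6,8].

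For OTF, Fraigniaud et al. [8] gave a $(2\sqrt{\rho_{\max}}-1)$-competitive threshold algorithm that knows $\rho_{\max}$. They proved a lower bound of $\Omega(\sqrt{\rho_{\max}})$ that holds even with discarding. They also showed that an algorithm that does not know $\rho_{\max}$ must discard sets to match it. Theorem 6 combines their rule with the geometric effectiveness levels used by Emek and Rosén [7] for semi-streaming and preemptive online set cover. Running many thresholds in parallel is also familiar from [1]. Preemptive covering under a budget is studied in [11].

**Paper Organization.** Section 2 fixes notation. Section 3 contains the algorithms and lower bounds for OPIP, and Sect. 4 treats OTF.

## 2 Preliminaries

For a row $i$, define

$$
J_i=\{j:a_{ij}>0\},\qquad \rho(i)=\frac{\sum_jp_ja_{ij}}{c_i},\qquad B_i=\Big\lfloor \frac{c_i}{\max_ja_{ij}}\Big\rfloor .
$$

Thus $\rho_{\max}=\max_i\rho(i)$ and $B=\min_iB_i$. A row with $\rho(i)\le1$ is redundant in OPIP and useless in OTF. Our algorithms skip such rows, so in the upper bounds we assume $\rho(i)>1$ for all $i$. Redundant rows that occur in a lower bound construction may be omitted.

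In OPIP we assume $b_j>0$ and $p_j=1$ for every $j$. As in [8], an item with a larger cap is replaced by $p_j$ identical items. This preserves $k_{\max}$, $C_{\max}$, $\rho_{\max}$ and $B$. We write $[n]=\{1,\dots,n\}$ and $b(S)=\sum_{j\in S}b_j$. In Sect. 3, OPT is an optimal set of items and ALG is the algorithm's final set.

## 3 Online Packing Integer Programs

We begin with two rounding rules. We then compute the shares to be rounded, first with advance information and then without it. The lower bounds close the section.

### 3.1 Online Rounding

**Random Variables.** At the start, each item $j$ independently draws $\theta_j$ uniformly from $[0,1]$. No other randomness is used. When row $i$ arrives, our algorithms *deterministically* compute shares $x_{ij}>0$, for $j\in J_i$, such that

$$
\sum_{j\in J_i}a_{ij}x_{ij}\le c_i. \tag{1}
$$

They then apply one of the following rules, breaking ties by index.

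**Rule SIZE($K$).** Call $j\in J_i$ a *candidate* if $\theta_j\le x_{ij}/(2eK^{1/B_i})$. Sort the candidates by non-increasing $a_{ij}$, and accept the longest prefix of total size at most $c_i$.

**Rule RANK.** Sort $J_i$ by non-decreasing $\theta_j/x_{ij}$, and accept the longest prefix of total size at most $c_i$.

All other items of $J_i$ are rejected and leave the solution. Items that left earlier still take part in the rule, although acceptance does not bring them back. Hence the solution is always feasible, and $j\in\mathrm{ALG}$ exactly when no row rejects $j$.

**Lemma 1** *Fix a row $i$ and an item $j\in J_i$, and condition on $\theta_j=\theta$.*

*(a) Under SIZE($K$), if $j$ is a candidate, it is rejected with probability at most $1/(eK)$.*

*(b) Under RANK, $j$ is rejected with probability at most $\frac{a_{ij}}{e}\,(e\theta/x_{ij})^{B_i}$.*

*Proof* Put $q=B_i$, and $z_l=qa_{il}/c_i\in(0,1]$ for $l\in J_i$. For $S\subseteq J_i$ let

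$$
\sigma(S)=\sum_{T\subseteq S,\ |T|=q}\ \prod_{l\in T}z_l .
$$

This is monotone in $S$. Let $X$ count the successes in independent trials with probabilities $z_l$, $l\in S$. Since $\binom Xq\ge X-q+1$,

$$
\sigma(S)=\mathbb E\binom Xq\ge\sum_{l\in S}z_l-q+1. \tag{2}
$$

For $\gamma\ge0$ let $S_\gamma=\{l\in J_i\setminus\{j\}:\theta_l\le\gamma x_{il}\}$. By independence, (1), and $q^q/q!\le e^{q-1}$,

$$
\mathbb E[\sigma(S_\gamma)]\le\frac1{q!}\Big(\sum_{l\in J_i}\gamma x_{il}z_l\Big)^q\le\frac{(\gamma q)^q}{q!}\le\frac{(e\gamma)^q}{e}. \tag{3}
$$

For (a), take $\gamma=1/(2eK^{1/q})$, and let $S\subseteq S_\gamma$ be the candidates that precede $j$. Suppose that $j$ is rejected, so that $\sum_{l\in S}z_l>q-z_j$. If $z_j\le1/2$, then (2) gives $\sigma(S)\ge1/2$. If $z_j>1/2$, then every $l\in S$ has $z_l>1/2$, and $|S|\ge q$ because the sum exceeds $q-1$. In both cases $\sigma(S_\gamma)\ge2^{-q}$. By Markov's inequality and (3), this has probability at most $(2e\gamma)^q/e=1/(eK)$.

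For (b), take $\gamma=\theta/x_{ij}$. If $j$ is rejected, integrality gives $\sum_{l\in S_\gamma}a_{il}\ge c_i-a_{ij}+1$. As $q/c_i\le1/a_{ij}$, it follows that

$$
\sum_{l\in S_\gamma}z_l\ge q-\frac{a_{ij}-1}{a_{ij}}=q-1+\frac1{a_{ij}}.
$$

So $\sigma(S_\gamma)\ge1/a_{ij}$ by (2). Markov's inequality and (3) finish the proof. □

We will repeatedly use the estimate $(1-1/e)/(2e)>1/9$.

### 3.2 An Algorithm for Known Parameters

**Algorithm TWO-LEVEL.** The algorithm is given $\rho\ge\rho_{\max}$. It assigns a price $y_i\ge0$ to each row and maintains the set

$$
U_i=\Big\{j:\sum_{t\le i}a_{tj}y_t<b_j\Big\}.
$$

When row $i$ arrives, it raises $y_i$ continuously from $0$ and stops as soon as $\sum_{j\in U_i}a_{ij}\le\sqrt\rho\,c_i$. This sum is a right-continuous step function of $y_i$ that eventually vanishes, so the stopping point exists. The shares are

$$
x_{ij}=\frac{\mathbf 1[j\in U_i]}{2\sqrt\rho}+\frac1{2\rho}.
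$$

Each of the two terms uses at most half the capacity, so (1) holds.

**Analysis.** Let $\xi_j=\mathbf 1[j\in U_m]/(2\sqrt\rho)+1/(2\rho)$. Then $\xi_j\le1$. Since the sets $U_i$ only shrink, $\xi_j\le x_{ij}$ whenever $j\in J_i$.

**Lemma 2** $\sum_jb_j\xi_j\ge b(\mathrm{OPT})/(2\sqrt\rho)$.

*Proof* The quantity $\sum_j\max\{0,\,b_j-\sum_ta_{tj}y_t\}$ starts at $b([n])$ and stays non-negative. While $y_i$ rises, it falls at rate at least $\sqrt\rho\,c_i$. Hence $\sum_ic_iy_i\le b([n])/\sqrt\rho$.

Every $j\notin U_m$ satisfies $b_j\le\sum_ia_{ij}y_i$. As OPT is feasible,

$$
b(\mathrm{OPT})\le b(U_m)+\sum_iy_i\sum_{j\in\mathrm{OPT}}a_{ij}\le b(U_m)+\frac{b([n])}{\sqrt\rho}=2\sqrt\rho\sum_jb_j\xi_j .\qquad\square
$$

**Theorem 1** *Given $k\ge k_{\max}$ and $\rho\ge\rho_{\max}$, Algorithm TWO-LEVEL with rule SIZE($k$) is $18k^{1/B}\sqrt\rho$-competitive. Given only $\rho\ge\rho_{\max}$, Algorithm TWO-LEVEL with rule RANK is $9C_{\max}^{1/B}\sqrt\rho$-competitive.*

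*Proof* Consider SIZE($k$), and condition on any value $\theta_j\le\xi_j/(2ek^{1/B})$. Then $j$ is a candidate in each of its at most $k$ rows. By Lemma 1(a) and a union bound, it survives with probability at least $1-1/e$. Thus $\Pr[j\in\mathrm{ALG}]\ge\xi_j/(9k^{1/B})$.

For RANK, condition on any value $\theta_j\le\xi_j/(eC_{\max}^{1/B})$. By Lemma 1(b), row $i$ rejects $j$ with probability at most $a_{ij}/(eC_{\max})$. These probabilities sum to at most $1/e$, so $\Pr[j\in\mathrm{ALG}]\ge2\xi_j/(9C_{\max}^{1/B})$.

In each case, multiply by $b_j$, sum over $j$, and apply Lemma 2. □

### 3.3 Algorithms Without Advance Information

When $\rho_{\max}$ is unknown, we let the shares depend smoothly on the prices.

**Algorithm PRICE.** Let $g(t)=2t\log_2^2(2t)$. Grouping terms by powers of two shows that $\sum_{t\ge1}1/g(t)\le\frac12\sum_{r\ge1}r^{-2}<1$. Let $k_i$ be the largest number of non-zero entries in a column of the first $i$ rows. The algorithm has two variants.

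- PRICE-RANK uses the exponent $\eta_i=1/B_i$ and rule RANK in row $i$.
- PRICE-SIZE uses the exponent $\eta_i=0$ and rule SIZE($g(k_i)$) in row $i$.

Each item has a level, initially $\phi_j^0=1$. A price $y_i\ge0$ for row $i$ determines the new levels $\phi_j^i=\phi_j^{i-1}+a_{ij}y_i/b_j$. For $j\in J_i$, it also determines

$$
\delta_{ij}=1-\frac{\phi_j^{i-1}}{\phi_j^i},\qquad u_{ij}=\frac1{\phi_j^i}\Big(\frac{a_{ij}}{\delta_{ij}}\Big)^{\eta_i}.
$$

At $y_i=0$, the last factor is read as $1$ if $\eta_i=0$ and as $\infty$ otherwise. Each $u_{ij}$ decreases continuously to $0$ as $y_i$ grows. The algorithm picks the least $y_i\ge0$ with $\sum_{j\in J_i}a_{ij}u_{ij}\le c_i$. Equality holds whenever $y_i>0$. The shares are

$$
x_{ij}=\frac12\Big(u_{ij}+\frac1{\rho(i)}\Big),
$$

and they satisfy (1).

**Analysis.** Let $\eta=\max_i\eta_i$, which is $1/B$ in the first variant and $0$ in the second. Write $\phi_j=\phi_j^m$, and define

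$$
\Lambda_\eta=\min\big\{k_{\max},\ 1+2\ln(\rho_{\max}C_{\max}^{\eta})\big\}.
$$

We first show that the items of OPT have low levels on average.

**Lemma 3** $\sum_{j\in\mathrm{OPT}}b_j\phi_j\le2\,b([n])\,C_{\max}^\eta\Lambda_\eta^{1-\eta}$.

*Proof* Put $Y=\sum_ic_iy_i$ and $\lambda=\sum_i\sum_{j\in J_i}b_j\delta_{ij}/b([n])$. Note that $a_{ij}y_i=b_j\delta_{ij}\phi_j^i$. If $y_i>0$, then $a_{ij}/\delta_{ij}\ge1$ gives

$$
c_iy_i=\sum_{j\in J_i}a_{ij}y_iu_{ij}=\sum_{j\in J_i}b_j\delta_{ij}\Big(\frac{a_{ij}}{\delta_{ij}}\Big)^{\eta_i}\le\sum_{j\in J_i}b_ja_{ij}^\eta\delta_{ij}^{1-\eta}.
$$

Summing over these rows and applying Hölder's inequality, we obtain

$$
Y\le b([n])\,C_{\max}^\eta\lambda^{1-\eta}. \tag{4}
$$

We claim that $\lambda\le\Lambda_\eta$. Since $\delta_{ij}\le1$, we have $\lambda\le k_{\max}$. Next, $\delta_{ij}\le\ln(\phi_j^i/\phi_j^{i-1})$, and

$$
\sum_jb_j\phi_j=b([n])+\sum_i\rho(i)c_iy_i\le b([n])+\rho_{\max}Y.
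$$

By Jensen's inequality and (4),

$$
\lambda\le\sum_j\frac{b_j}{b([n])}\ln\phi_j\le\ln\big(1+\rho_{\max}C_{\max}^\eta\lambda^{1-\eta}\big).
$$

If $\lambda\le1$, the claim is immediate. Otherwise the last display yields $e^{\lambda/2}\le(e^\lambda-1)/\lambda\le\rho_{\max}C_{\max}^\eta$, which proves the claim.

Finally, the feasibility of OPT gives $\sum_{j\in\mathrm{OPT}}b_j\phi_j\le b([n])+Y$. The lemma follows from (4), the claim, and $C_{\max}^\eta\Lambda_\eta^{1-\eta}\ge1$. □

**Lemma 4** *Let $G=9$ for PRICE-RANK and $G=18\,g(k_{\max})^{1/B}$ for PRICE-SIZE. For every item $j$,*

$$
\Pr[j\in\mathrm{ALG}]\ge\frac1G\max\Big\{\frac1{\phi_j},\ \frac1{\rho_{\max}C_{\max}^\eta}\Big\}.
$$

*Proof* Consider PRICE-RANK, and condition on $\theta_j=\theta\le1/(2e\phi_j)$. By Lemma 1(b), a row $i$ containing $j$ rejects it with probability at most

$$
\frac{a_{ij}}e\Big(\frac{2e\theta}{u_{ij}}\Big)^{B_i}=\frac{\delta_{ij}}e\,(2e\theta\phi_j^i)^{B_i}\le\frac{\delta_{ij}\phi_j^i}{e\phi_j}=\frac{\phi_j^i-\phi_j^{i-1}}{e\phi_j}.
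$$

These terms sum to at most $1/e$. If instead $\theta\le1/(2e\rho_{\max}C_{\max}^{1/B})$, we use $x_{ij}\ge1/(2\rho_{\max})$. The rejection probability in row $i$ is then at most $a_{ij}/(eC_{\max})$, and again the sum is at most $1/e$. Integrating over $\theta$ in either range proves the bound.

In PRICE-SIZE, every share of $j$ is at least $\frac12\max\{1/\phi_j,1/\rho_{\max}\}$. Condition on any value

$$
\theta_j\le\frac{\max\{1/\phi_j,\,1/\rho_{\max}\}}{4e\,g(k_{\max})^{1/B}}.
$$

Then $j$ is a candidate in all its rows. If $i$ is the $t$th row containing $j$, then $k_i\ge t$. By Lemma 1(a), the total rejection probability is at most $\sum_t1/(e\,g(t))\le1/e$. Integrating over $\theta_j$ completes the proof. □

**Theorem 2** *With no advance information about the rows, PRICE-RANK has competitive ratio at most*

$$
13\,C_{\max}^{1/B}\sqrt{\rho_{\max}\,\Lambda_{1/B}^{\,1-1/B}},
$$

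*and PRICE-SIZE has competitive ratio at most*

$$
26\,\big(2k_{\max}\log_2^2(2k_{\max})\big)^{1/B}\sqrt{\rho_{\max}\min\{k_{\max},\,1+2\ln\rho_{\max}\}}.
$$

*Proof* By Lemma 4, the Cauchy–Schwarz inequality and Lemma 3,

$$
G\cdot\mathbb E[b(\mathrm{ALG})]\ge\sum_{j\in\mathrm{OPT}}\frac{b_j}{\phi_j}\ge\frac{b(\mathrm{OPT})^2}{2\,b([n])\,C_{\max}^\eta\Lambda_\eta^{1-\eta}}.
$$

Lemma 4 also gives $G\cdot\mathbb E[b(\mathrm{ALG})]\ge b([n])/(\rho_{\max}C_{\max}^\eta)$. Multiplying the two inequalities bounds the ratio by $\sqrt2\,G\,C_{\max}^\eta\sqrt{\rho_{\max}\Lambda_\eta^{1-\eta}}$. It remains to substitute $G$ and $\eta$. □

**Corollary 3** *PRICE-RANK is $13\,C_{\max}^{(B+1)/(2B)}\sqrt{\rho_{\max}}$-competitive. On instances with $B\ge\log_2k_{\max}$, PRICE-SIZE is $O(\sqrt{\rho_{\max}\log(2\rho_{\max})})$-competitive.*

*Proof* For the first statement use $\Lambda_{1/B}\le k_{\max}\le C_{\max}$. For the second, $g(t)\le8t^3$ gives $g(k_{\max})^{1/B}\le64$. □

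### 3.4 Lower Bounds

Fix $B\ge1$. In Lemmas 5 and 6 and Theorem 4, a *constraint* is a set of items of which at most $B$ may be kept.

The first construction thins out the algorithm's solution by a constant factor at a time, while every class of a hidden coloring stays feasible. The next lemma provides one such step.

**Lemma 5** *Let $s\ge2$ and $d\ge1$ be integers, and let $N=sdB$. There is a random pair $(\pi,\mathcal H)$, consisting of a coloring $\pi:[N]\to\mathbb Z_s$ and a list $\mathcal H$ of constraints on $[N]$, with the following properties.*

1. *Each constraint has exactly $B$ points of each color.*
2. *Each point lies in $D=22B(3d)^B$ constraints.*
3. *For every fixed $S\subseteq[N]$, the largest feasible subset of $S$ has expected size at most $\frac78|S|+B$.*

*Proof* Choose $\pi$ uniformly among the colorings with $dB$ points of each color. Given $\pi$, perform $D$ independent rounds. In a round, split each color class independently and uniformly into $d$ numbered parts of size $B$. For each $r\in[d]$, the union of the parts numbered $r$ is a constraint. Properties 1 and 2 are immediate.

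Condition on $\pi$. Any $t$ points of one color, where $1\le t\le B$, all land in a given part with probability

$$
\binom Bt\Big/\binom{dB}t\ge\frac{(B/t)^t}{(edB/t)^t}=(ed)^{-t}.
$$

A set of $B+1$ points that is not monochromatic has at most $B$ points of each color. So a given round places it inside some constraint with probability at least $d(ed)^{-(B+1)}$. The probability that no round does so is at most $\exp(-De^{-(B+1)}d^{-B})\le e^{-8B}$.

Now fix a set $M$ of $8B$ points, and let $X_c$ be the number of its points of color $c$. Except with probability $2^{8B}e^{-8B}\le(2/e)^8$, every non-monochromatic $(B+1)$-subset of $M$ lies in a constraint. In that event, a feasible subset of $M$ is monochromatic or has at most $B$ points. Its size is therefore at most $(B^2+\sum_cX_c^2)^{1/2}$.

Two distinct points share a color with probability at most $1/2$, so

$$
\mathbb E\Big[\sum_cX_c^2\Big]\le8B+\frac{8B(8B-1)}2\le36B^2 .
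$$

By Jensen's inequality, the largest feasible subset of $M$ has expected size at most $\sqrt{37}\,B+8B(2/e)^8<7B$.

To obtain Property 3, split $S$ into fixed blocks of size $8B$ and a remainder of size $r<8B$. The remainder contributes at most $r\le\frac78r+B$. □

We repeat this step along the coordinates of a product. Each step is then independent of everything the algorithm has seen before it.

**Lemma 6** *Let $s\ge2$ and $h\ge1$ be integers. There is an $n_0$ such that, for every multiple $n$ of $n_0$, there is a random sequence of constraints on $n$ items, together with an $s$-coloring of the items, with the following properties.*

1. *Each color class has $n/s$ items, and each constraint has exactly $B$ items of each color.*
2. *Each item lies in at most $h$ constraints.*
3. *Every online algorithm keeps at most $2^{16}n/(sh^{1/B})$ items in expectation.*

*Proof* Let $T=\max\{0,\lfloor\log_2h^{1/B}\rfloor-11\}$. For $r=0,\dots,11T$, put $d_r=2^{\lceil r/11\rceil}$ and $N_r=sd_rB$. Let $n_0=\prod_rN_r$, and identify the items with

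$$
[N_0]\times[N_1]\times\dots\times[N_{11T}]\times[n/n_0].
$$

An *$r$-line* is a set of $N_r$ items obtained by fixing all coordinates except the one indexed by $r$.

Let $\pi_0:[N_0]\to\mathbb Z_s$ be a fixed coloring with $B$ points of each color, and let $\mathcal H_0$ consist of the single constraint $[N_0]$. For $r\ge1$, draw $(\pi_r,\mathcal H_r)$ independently from Lemma 5 with $d=d_r$. The sequence has stages $r=0,\dots,11T$. Stage $r$ presents a copy of $\mathcal H_r$ on every $r$-line. Item $v$ receives the color $\sum_r\pi_r(v_r)\in\mathbb Z_s$.

On an $r$-line, this coloring is a cyclic shift of $\pi_r$. Property 1 follows.

If $T=0$, each item lies in one constraint. Otherwise the number of constraints containing an item is

$$
1+11\sum_{t=1}^T22B(3\cdot2^t)^B\le485B\,3^B2^{TB}\le2^{(T+11)B}\le h,
$$

where we used $485B\,3^B\le1455^B$. This proves Property 2.

Let $\mu_r$ be the expected fraction of items kept after stage $r$. Then $\mu_0\le1/s$. The set kept before stage $r$ is independent of $(\pi_r,\mathcal H_r)$. Applying Lemma 5 to its intersection with each of the $n/N_r$ lines gives

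$$
\mu_r\le\frac78\mu_{r-1}+\frac1{sd_r}.
$$

Since $(7/8)^{11}<1/4$, we get $\mu_{11t}\le\frac14\mu_{11(t-1)}+8/(s2^t)$ for $1\le t\le T$. By induction, $\mu_{11t}\le16/(s2^t)$. Property 3 follows because $2^T\ge2^{-12}h^{1/B}$. □

**Theorem 4** *Let $k,\rho\ge2$ and $B\ge1$ be integers. Every randomized OPIP algorithm has competitive ratio at least $2^{-20}k^{1/B}\sqrt\rho$ on the instances with a binary matrix, unit benefits and caps, all capacities equal to $B$, $k_{\max}\le k$ and $\rho_{\max}\le\rho$. This holds even if the algorithm knows $k$, $\rho$ and $B$.*

*Proof* Put $s=\lceil\sqrt\rho\,\rceil$, $h=\lfloor k/2\rfloor$ and $\varepsilon=2^{16}h^{-1/B}$. Note that $2\le s\le\rho$. Choose $n$ so that Lemma 6 applies both with $s$ colors and with $\rho$ colors. The input has two phases.

First, present the sequence of Lemma 6 with $s$ colors, and let $Q$ be a uniformly random color class. Second, draw an independent sequence from Lemma 6 with $\rho$ colors on the same items. Present it with the items of $Q$ deleted from every constraint.

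Each item is in at most $2h\le k$ constraints, and each constraint has at most $\rho B$ items. The set $Q$ is feasible, so $|\mathrm{OPT}|\ge n/s$.

After the first phase the algorithm holds at most $\varepsilon n/s$ items in expectation. The color of $Q$ is independent of that phase. Hence $\mathbb E|\mathrm{ALG}\cap Q|\le\varepsilon n/s^2\le\varepsilon n/\rho$.

Now condition on the first phase and on $Q$. During the second phase, the items that the algorithm holds outside $Q$ form a valid online solution for the second sequence *without* the deletions. Lemma 6 therefore gives $\mathbb E|\mathrm{ALG}\setminus Q|\le\varepsilon n/\rho$.

Thus some fixed input in the support has $\mathbb E|\mathrm{ALG}|\le2\varepsilon n/\rho$. Since $s\le2\sqrt\rho$ and $h\ge k/3$, the ratio on that input is at least

$$
\frac{\rho}{2\varepsilon s}\ge\frac{h^{1/B}\sqrt\rho}{2^{18}}\ge2^{-20}k^{1/B}\sqrt\rho.\qquad\square
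$$

Theorems 1 and 4 determine the optimal ratio, up to an absolute constant, when bounds $k,\rho\ge2$ are given. We next show that the information about $\rho_{\max}$ in Theorem 1 cannot be dropped.

**Theorem 5** *Consider a randomized OPIP algorithm that is given no information about $\rho_{\max}$. For all integers $L,W\ge1$ there is an instance with unit benefits and caps, width at least $W$, $k_{\max}\le L+1$ and $\rho_{\max}\ge4^L$, on which its ratio is at least $\frac1{21}\sqrt{\rho_{\max}\log_2\rho_{\max}}$.*

*Proof* Put $w_\ell=2^{L+\ell}$ for $\ell\in[L]$, and let $N=Ww_L^3$. There are $L$ groups of $N$ items, so $n=LN$. Label each group independently and uniformly at random, subject to exactly $N/w_\ell$ of its items having label $\ell$, for each $\ell\in[L]$. The remaining items get label $L+1$. This is possible because $\sum_\ell1/w_\ell\le1/2$.

Present rows numbered $2,\dots,2L$, each of capacity $2N$. For every $f,\ell\in[L]$, the items of group $f$ whose label is at least $\ell$ have coefficient $w_\ell$ in row $f+\ell$. All other coefficients are zero.

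Each of these rows has load less than $2Nw_L$, so its ratio of load to capacity is less than $w_L$. For $\ell\in[L]$, let $Q_\ell$ be the set of all items with label $\ell$. Its load in any row is at most $\sum_{r\le\ell}w_rN/w_\ell<2N$. So every $Q_\ell$ is feasible.

Let $X_{f\ell}$ count the items of group $f$ with label at least $\ell$ that the algorithm holds just after row $f+\ell$. Adding up the capacity constraints gives

$$
\sum_{f,\ell}w_\ell X_{f\ell}\le4n.
$$

The rows up to $f+\ell$ reveal only the labels smaller than $\ell$ in group $f$. Given these rows and the algorithm's coins, each of the other items of that group has label $\ell$ with probability

$$
\frac{1/w_\ell}{1-\sum_{r<\ell}1/w_r}\le\frac2{w_\ell}.
$$

Let $Z_\ell$ be the expected number of items of $Q_\ell$ held after row $2L$. Then $Z_\ell\le(2/w_\ell)\sum_f\mathbb E[X_{f\ell}]$, and so $\sum_\ell w_\ell^2Z_\ell\le8n$. Fix an $\ell$ with $Z_\ell\le8n/\rho$, where $\rho=Lw_\ell^2$. This choice depends on the algorithm, but not on its coins or on the labels.

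Append one last row, with coefficient $1$ on every item outside $Q_\ell$ and with capacity

$$
\frac{n-|Q_\ell|}{\rho}=\frac{N(w_\ell-1)}{w_\ell^3}.
$$

This capacity is an integer and is at least $W$. The instance therefore has width at least $W$ and $k_{\max}\le L+1$. Since $\rho>w_L=4^L$, it has $\rho_{\max}=\rho$.

The algorithm ends with at most $9n/\rho$ items in expectation, while $|\mathrm{OPT}|\ge n/w_\ell$. So for some labeling its ratio is at least $\rho/(9w_\ell)=\sqrt{L\rho}/9$. Finally, $\log_2\rho\le5L$ and $9\sqrt5<21$. □

Taking $W=L+1$ and letting $L$ grow shows that no such algorithm is $o(\sqrt{\rho_{\max}\log\rho_{\max}})$-competitive on the instances with $B\ge\log_2k_{\max}$. This matches Corollary 3.

## 4 Competitive Team Formation

We use the version of OTF from [8] in which copies of a set may later be discarded. Discarded copies cost nothing and cannot be recovered. Set costs are positive, and OPT now denotes the optimal cost. Let $P=\sum_jp_jb_j$ be the penalty of the empty solution.

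For $\tau\ge1$, let THRESHOLD($\tau$) be the rule of [8] with $\tau$ in place of $\sqrt{\rho_{\max}}$. Write $z_j^i$ for the requirement of element $j$ that it leaves unmet after set $i$. When set $i$ arrives, the rule buys the largest integer number $v$ of copies such that

$$
\tau vc_i\le\sum_jp_j\min\{va_{ij},\,z_j^{i-1}\}. \tag{5}
$$

**Algorithm LADDER.** Simulate THRESHOLD($\tau$) separately for each $\tau\in\{1,3,9,\dots\}$. After set $i$, let $\bar\rho_i=\max_{t\le i}\rho(t)$. Hold all the copies bought by the simulations with $\tau\ge\sqrt{\bar\rho_i/2}$, and no others.

Since $\bar\rho_i$ never decreases, a simulation that has been dropped is never needed again. A simulation with $\tau>\bar\rho_i$ has bought nothing so far, so only finitely many have to be maintained.

The next lemma restates, for a general threshold, the estimates behind [8, Theorem 3].

**Lemma 7** *THRESHOLD($\tau$) spends at most $P/\tau$ on sets and pays at most $\tau\cdot\mathrm{OPT}$ in penalties. Moreover, $P\le\rho_{\max}\mathrm{OPT}$.*

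*Proof* The right side of (5) is the drop in penalty caused by the purchase. Summing over $i$ proves the first bound.

Let $z=z^m$, and let $(y^*,z^*)$ be optimal. Condition (5) holds for $v$ and fails for $v+1$. Subtracting gives $\sum_jp_j\min\{a_{ij},z_j^i\}<\tau c_i$, and the same holds with $z_j\le z_j^i$ in place of $z_j^i$. We also have

$$
z_j\le z_j^*+\sum_iy_i^*\min\{a_{ij},z_j\}.
$$

This is clear if some $i$ has $y_i^*\ge1$ and $a_{ij}\ge z_j$. Otherwise it follows from $z_j\le b_j$ and the feasibility of $(y^*,z^*)$. Multiplying by $p_j$ and summing yields

$$
\sum_jp_jz_j\le\sum_jp_jz_j^*+\tau\sum_ic_iy_i^*\le\tau\cdot\mathrm{OPT}.
$$

Finally, $P\le\sum_jp_jz_j^*+\sum_i\rho(i)c_iy_i^*\le\rho_{\max}\mathrm{OPT}$. □

**Theorem 6** *When sets may be discarded, Algorithm LADDER is $\sqrt{8\rho_{\max}}$-competitive for OTF. It is deterministic and needs no information about $\rho_{\max}$.*

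*Proof* Let $\tau$ be the smallest threshold in use at the end, so that $\sqrt{\rho_{\max}/2}\le\tau<3\sqrt{\rho_{\max}/2}$. By Lemma 7, the sets held cost at most $\sum_{r\ge0}P/(3^r\tau)=3P/(2\tau)$. The penalty is at most that of THRESHOLD($\tau$). So the total cost is at most

$$
\Big(\frac{3\rho_{\max}}{2\tau}+\tau\Big)\mathrm{OPT}.
$$

The factor is convex in $\tau$, and it equals $\sqrt{8\rho_{\max}}$ at both ends of the range of $\tau$. □

By the lower bound of [8, Theorem 7], this ratio is optimal up to a constant factor.

## 5 Conclusion

When bounds $k,\rho\ge2$ on the column sparsity and on $\rho_{\max}$ are given, the optimal randomized competitive ratio of OPIP is $\Theta(k^{1/B}\sqrt\rho)$ for every width $B\ge1$. Without advance information, the same ratio is attainable up to logarithmic factors. For $B\ge\log_2k_{\max}$, the cost of not knowing $\rho_{\max}$ is a factor of order $\sqrt{\log\rho_{\max}}$. In team formation with discarding, that cost is only a constant.

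Two questions remain. We have not determined the exact logarithmic factors for smaller widths when the parameters are unknown. Also, the instances of Theorem 4 have very many items, and it would be interesting to know how few suffice.
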